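# Nearly Tight Bounds on the Step Size Robustness of RMSProp

Claude

*Autonomous unpublished manuscript*

**Abstract.** RMSProp is known to be input-to-state stable with respect to its step size on smooth strongly convex functions. We determine the worst-case asymptotic gain jointly in the condition number $\kappa$ and the amount $u$ by which the step sizes may exceed the stability threshold. The dimension $d\ge4$, the memory parameter and a positive lower bound on the normalized step sizes are held fixed. In normalized units and for $u\le1$, the limiting distance to the minimizer has order $u+\sqrt{\kappa u^3}+\kappa u^3$ and the error floor has order $u^2+\kappa u^6$, both up to powers of $\log(e/u)$. For $u\ge1$, the orders are $\kappa u$ and $\kappa u^2$. The lower bounds use a constant step size, and the upper bounds allow time-varying step sizes.

## I. Introduction

RMSProp [1] divides each component of the gradient by a running estimate of its magnitude. Because of this feedback, it tolerates step sizes for which gradient descent diverges. Dimitrieski, Honecker, Scherer and Ebenbauer [2] made this precise for $\mu$-strongly convex and $L$-smooth objective functions. They proved global asymptotic stability for constant step sizes below $2\varepsilon/L$, where $\varepsilon$ is the regularization parameter, and input-to-state stability (ISS) with respect to bounded increases of the step size. They also observed that larger steps trade accuracy for speed. This paper asks how small the ISS gain in their result can be made, that is, how much accuracy can actually be lost.

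The closest quantitative results concern quadratic functions and a constant step size $\eta$. Loh, Mireles James, Tao and Xu [3] show that the threshold $2\varepsilon/L$ is sharp and construct trapping regions above it. For fixed dimension and memory parameter, their Theorem 4.10 bounds the limiting distance by $O(\kappa\eta)$ and the limiting objective error by $O(\kappa L\eta^2)$, where $\kappa=L/\mu$. These bounds do not vanish at the threshold. Periodic orbits of RMSProp and Adam on quadratics are studied in [3]–[6].

Counterexamples are available in other settings. Reddi, Kale and Kumar [7] show that a periodic sequence of objective functions can bias the normalized steps in the wrong direction. Toint [8] gives a fixed nonconvex function on which Adam diverges. Neither construction applies to a fixed strongly convex function.

Our contributions are the following. First, we construct a smooth strongly convex function in dimension four on which RMSProp itself generates a bias of the kind in [7]. The result is a four-cycle whose distance from the minimizer is proportional to $\kappa$. It exists for every step size above the threshold, once $\kappa$ is large enough. Second, we prove that this cycle and two simpler ones are the worst case, up to logarithmic factors and with the parameters named in the abstract held fixed. The main step is to show that convexity forces the leading part of the bias to cancel. To our knowledge, neither the joint lower bound nor the joint upper bound was known.

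*Notation:* We write $\|\cdot\|$ for the Euclidean norm and $\odot$ for the componentwise product. For a sequence, $\Delta a_t:=a_{t+1}-a_t$. For $a\ge0$, we set $\omega_k(a):=\min\{a^k,a\}$.

## II. Problem Statement

We minimize $f:\mathbb R^d\to\mathbb R$ by the RMSProp algorithm in the form used in [2]. With $g_t:=\nabla f(x_t)$, it reads

$$
s_{t+1,i}=(1-\beta)s_{t,i}+\beta g_{t,i}^2,\qquad x_{t+1,i}=x_{t,i}-\frac{\eta_t\,g_{t,i}}{\varepsilon+\sqrt{s_{t+1,i}}},\tag{1}
$$

where $\beta\in(0,1)$, $\varepsilon>0$, $x_0\in\mathbb R^d$ and $s_0\in\mathbb R^d_{\ge0}$. We abbreviate $\rho:=1-\beta$.

**Assumption 1.**

i) The function $f$ is $\mu$-strongly convex and $L$-smooth, with $0<\mu\le L$ and minimizer $x^*$.

ii) The step sizes satisfy $\eta_0\le\eta_t\le\bar\eta:=2\varepsilon/L+u$, where $\eta_0\in(0,2\varepsilon/L)$ and $u>0$.

Here $u$ is measured from the threshold, whereas the input in [2] is $\eta_t-\eta_0$. We define

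$$
\mathcal R:=\sup\,\limsup_{t\to\infty}\|x_t-x^*\|,\qquad \mathcal E:=\sup\,\limsup_{t\to\infty}\big(f(x_t)-f(x^*)\big).
$$

The suprema range over all initial states and all functions and step size rules satisfying Assumption 1. Thus $\mathcal R$ is the smallest asymptotic ISS gain for $x$ that is valid for the whole class, and $\mathcal E$ is the worst-case error floor.

## III. Main Results

Let $\kappa:=L/\mu$, $\theta:=u/\bar\eta\in(0,1)$ and $\ell:=\log(e/\theta)$.

**Theorem 1.** *Let $d\ge4$. There is $c>0$, depending only on $\beta$, such that for all parameters in Assumption 1,*

$$
\mathcal R\ge c\,u\big(1+\sqrt{\kappa\theta}+\kappa\theta^2\big),\qquad \mathcal E\ge c\,Lu^2\big(1+\kappa\theta^4\big).
$$

*Each bound is realized by an orbit of period two or four with $\eta_t\equiv\bar\eta$.*

**Theorem 2.** *Let $d\ge1$. There is $C$, depending only on $\beta$, $d$ and $L\eta_0/\varepsilon$, such that for all parameters in Assumption 1,*

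$$
\mathcal R\le C\,u\big(1+\sqrt{\kappa\theta}+\ell^2\kappa\theta^2\big),\qquad \mathcal E\le C\,Lu^2\big(\ell+\ell^4\kappa\theta^4\big).
$$

By Theorem 1, neither the gain nor the error floor has a bound independent of $\mu$, however slightly the threshold is exceeded. By Theorem 2, the error floor nevertheless stays of order $Lu^2$, up to logarithms, as long as $\theta\le\kappa^{-1/4}$. For $\bar\eta\ge4\varepsilon/L$, the theorems match up to constants.

The substitutions $x\mapsto Lx/\varepsilon$, $f\mapsto Lf/\varepsilon^2$, $s\mapsto s/\varepsilon^2$ and $\eta\mapsto L\eta/\varepsilon$ preserve (1), $\kappa$ and $\theta$. We therefore assume $L=\varepsilon=1$ in all proofs, so that $\bar\eta=2+u$. The positive constants $c$, $C$ and those in $O(\cdot)$ may change from line to line. They have only the dependencies allowed in the theorem being proved.

The examples rest on the interpolation theorem of Taylor, Hendrickx and Glineur [9]. We include the short construction because we also need to locate the minimizer.

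**Lemma 1.** *Let $0<\mu<1$ and $\nu:=1/(\kappa-1)$. Suppose that finitely many triples $(z_j,g_j,\varphi_j)\in\mathbb R^d\times\mathbb R^d\times\mathbb R$ satisfy*

$$
\varphi_k\ge\varphi_j+\langle g_j,z_k-z_j\rangle+\tfrac\nu2\|z_k-z_j\|^2\quad\text{for all }j,k.\tag{2}
$$

*Then there is a $\mu$-strongly convex and $1$-smooth $f$ with $\nabla f(x_j)=g_j$ at $x_j:=z_j+g_j$, such that for every unit vector $v$,*

$$
\max_j\|x_j-x^*\|\ge\kappa\min_j\langle g_j,v\rangle.\tag{3}
$$

*Proof.* The function $\varphi(z):=\max_j\{\varphi_j+\langle g_j,z-z_j\rangle+\frac\nu2\|z-z_j\|^2\}$ is $\nu$-strongly convex, and (2) gives $g_j\in\partial\varphi(z_j)$. Its Moreau envelope $f(x):=\min_z\{\varphi(z)+\frac12\|x-z\|^2\}$ is $1$-smooth and strongly convex with modulus $\nu/(1+\nu)=\mu$. It satisfies $\nabla f(z_j+g_j)=g_j$ and has the same minimizer as $\varphi$.

Optimality gives convex weights $\lambda_j$ with $\sum_j\lambda_j(g_j+\nu(x^*-z_j))=0$. Hence $\sum_j\lambda_j(x_j-x^*)=\kappa\sum_j\lambda_jg_j$, which implies (3). ∎

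### Proof of Theorem 1

The first part gives the terms of order $1$ and $\sqrt{\kappa\theta}$. The second part gives the terms linear in $\kappa$.

**Part 1: Two-cycles.** Let $\mathbf e_1,\mathbf e_2$ be coordinate vectors, $a>0$ and $h:=\bar\eta/(1+a)$. The sequences

$$
g_t=(-1)^ta\,\mathbf e_1,\qquad s_t=a^2\mathbf e_1,\qquad x_t=\tfrac h2g_t
$$

satisfy the recursions (1). For $a=u/2$ we have $h=2$, so they form an orbit for $f=\frac12\|x\|^2$. Thus $\mathcal R\ge u/2$ and $\mathcal E\ge u^2/8$.

For the term $\sqrt{\kappa\theta}$ we may assume $\kappa\ge2$, so $\nu\le1$. Take $a=u/4$. Then $\zeta:=(h/2-1)a$ lies in $[a\theta/2,a]$, so there is $R\ge0$ with $\nu(R^2+\zeta^2)=a\zeta$. The three triples

$$
(\zeta\mathbf e_1,\ a\mathbf e_1,\ a\zeta/2),\qquad(-\zeta\mathbf e_1,\ -a\mathbf e_1,\ a\zeta/2),\qquad(R\mathbf e_2,\ 0,\ 0)
$$

satisfy (2). Lemma 1 realizes the two-cycle with $x^*=R\mathbf e_2$. Therefore $\mathcal R^2\ge R^2+\zeta^2\ge\kappa\theta u^2/64$.

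**Part 2: A biased four-cycle.** By Part 1, we may assume that $\kappa\theta$ exceeds a large constant. Set

$$
a:=\frac{u}{2+3/\rho},\qquad\vartheta:=\frac a{1+a},\qquad h:=\frac{\bar\eta}{1+a}=2+\frac{3\vartheta}\rho .
$$

Then $c\theta\le\vartheta\le\theta$.

**Step 2.1:** We find a scalar gradient sequence with nonzero mean whose RMSProp steps sum to zero. For small parameters $m$ and $\gamma$, let $w$ be the $4$-periodic sequence with

$$
(w_0,w_1,w_2,w_3)=(1,\ -1+m+\gamma,\ 1,\ -1+m-\gamma).
$$

Let $\sigma_t>0$ be the periodic solution of $\sigma_t^2=\rho\sigma_{t-1}^2+\beta w_t^2$. A coordinate with gradient $aw_t$ and updated memory $a^2\sigma_t^2$ moves by $-ah\psi_t$, where

$$
\psi_t:=\frac{w_t}{1+\vartheta(\sigma_t-1)}.
$$

With sums taken over one period,

$$
\sum_t\psi_t=2m-\vartheta\Psi,\qquad\Psi(m,\gamma,\vartheta):=\sum_t\frac{w_t(\sigma_t-1)}{1+\vartheta(\sigma_t-1)}.
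$$

These quantities are smooth near $m=\gamma=0$, uniformly in $\vartheta\in[0,1]$. Put

$$
k_1:=\frac{\beta}{1+\rho^2},\quad k_2:=\frac1{1+\rho},\quad\alpha:=k_1(\rho,-1,-\rho,1),\quad\tau:=k_2(\rho,1,\rho,1).
$$

Up to errors $O(m^2+|m\gamma|+|\gamma|^3)$, the recursion for $\sigma_t$ gives

$$
\sigma_t=1+\gamma\alpha_t-m\tau_t+\tfrac12\gamma^2(\tau_t-\alpha_t^2),\qquad\Psi=2\beta k_2m-B\gamma^2,\tag{4}
$$

where $B:=\beta k_2+2k_1-(1+2\vartheta)(1-\rho^2)k_1^2$. Since $k_1\le\beta=(1-\rho^2)k_2$, we have

$$
(1-\rho^2)k_1^2<\beta k_2,\qquad(1-\rho^2)k_1^2\le\beta k_1.\tag{5}
$$

Hence $B\ge2\rho k_1>0$.

We set $m=\vartheta\hat m$ and solve $2\hat m-\Psi(\vartheta\hat m,\gamma,\vartheta)=0$. At $\hat m=\gamma=0$, the derivative in $\hat m$ is $2-2\vartheta\beta k_2\ge2\rho$. By the implicit function theorem and compactness of $[0,1]$, there is a locally unique smooth solution for $|\gamma|\le c$ and all $\vartheta\in[0,1]$. For this solution, $\sum_t\psi_t=0$ and

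$$
m=-\vartheta\Big(\frac{B\gamma^2}{2-2\vartheta\beta k_2}+O(|\gamma|^3)\Big)\le-c\vartheta\gamma^2.\tag{6}
$$

**Step 2.2:** We realize this sequence by one objective function. As in the symmetric cycles of [10], the coordinates are time shifts of each other. Let $\xi$ be $4$-periodic with $\xi_{t+1}=\xi_t-h\psi_t$, and define

$$
x_t=a(\xi_t,\dots,\xi_{t+3}),\quad g_t=a(w_t,\dots,w_{t+3}),\quad s_{t+1}=a^2(\sigma_t^2,\dots,\sigma_{t+3}^2).
$$

If $d>4$, the other coordinates are zero. These sequences satisfy the recursions (1). With $z_t=x_t-g_t$, $\varphi_t=0$ and $\zeta_t:=\xi_t-w_t$, condition (2) becomes

$$
J_k:=\sum_tw_t(\zeta_t-\zeta_{t+k})\ \ge\ \frac\nu2\sum_t(\zeta_t-\zeta_{t+k})^2,\qquad k=1,2,3.\tag{7}
$$

Changing the sign of $\gamma$ shifts $w$ by two steps. Therefore $m$ and the $J_k$ are even in $\gamma$. Since $\zeta_t-\zeta_{t+1}=(-1)^t(h-2)+O(|\gamma|)$, both $J_1$ and $J_3$ equal $4(h-2)+O(\gamma^2)$.

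By (4), $\psi_1+\psi_2=(1-\vartheta\beta k_1)\gamma+O(\gamma^2)$. Using evenness again,

$$
J_2=2\gamma\big(h(\psi_1+\psi_2)-2\gamma\big)=2\gamma^2\big(h(1-\vartheta\beta k_1)-2\big)+O(\gamma^4).
$$

As $1-\vartheta\beta k_1\ge\rho$, we have $h(1-\vartheta\beta k_1)-2\ge3\vartheta-2\vartheta=\vartheta$.

Choose $\gamma^2=c_*\vartheta$ with a sufficiently small constant $c_*$. Then all $J_k\ge c\vartheta^2$, while the right side of (7) is at most $C\nu\vartheta$. Thus (7) holds when $\kappa\theta$ is large.

For $v=-\frac12(1,1,1,1)$, equation (6) gives $\langle g_t,v\rangle=-am\ge cu\theta^2$ for every $t$. Lemma 1 yields $\mathcal R\ge c\kappa u\theta^2$, and strong convexity yields $\mathcal E\ge c\kappa u^2\theta^4$. ∎

### Proof of Theorem 2

After some preliminaries, the proof has four parts. Part 1 shows that the bias cancels over windows of length $1/u$. Part 2 constructs a storage function that controls the size of the trajectory on such windows. Part 3 bounds $\mathcal R$, and Part 4 bounds $\mathcal E$.

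We assume $x^*=0$ and $f(x^*)=0$. We write $f_t:=f(x_t)$ and $b_t:=\sqrt{s_{t+1}}$, componentwise. Besides the descent lemma, we use the following standard inequalities [11, Section 2.1]:

$$
f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12\|\nabla f(y)-\nabla f(x)\|^2,\tag{8}
$$

$$
\langle\nabla f(x),x\rangle\ge\frac{\|\nabla f(x)\|^2+\mu\|x\|^2}{1+\mu},\qquad\frac\mu2\|x\|^2\le f(x)\le\frac\kappa2\|\nabla f(x)\|^2.\tag{9}
$$

*Reduction to small $u$.* Since $b_{t,i}\ge\sqrt\beta|g_{t,i}|$, we have $\|\Delta x_t\|\le C\eta_t$. Hence $|g_{t-k,i}|\le|g_{t,i}|+Ck\bar\eta$. Unrolling the recursion for $s$ and applying Minkowski's inequality gives $1+b_{t,i}\le|g_{t,i}|+C\bar\eta$ for large $t$. The descent lemma then gives $\Delta f_t\le-\eta_t(\|g_t\|-C\bar\eta)$.

With (9), this yields $\mathcal E\le C\kappa\bar\eta^2$ and $\mathcal R\le C\kappa\bar\eta$. In particular, all trajectories are bounded, and the theorem holds when $u$ exceeds any fixed positive constant.

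Both $\mathcal R$ and $\mathcal E$ are nondecreasing in $u$ and $\kappa$. At the cost of constant factors, we may therefore assume that $u=1/n$ for a sufficiently large power of two $n$, and that $\kappa\ge n$. Then $\ell$ is comparable to $\log n$. It remains to show

$$
\limsup\|x_t\|^2\le C(\kappa u^3+\ell^4\kappa^2u^6),\qquad\limsup f_t\le C(\ell u^2+\ell^4\kappa u^6).\tag{10}
$$

*Comparison with gradient descent.* Set $A_t:=\max\{\|g_t\|,\|b_t\|\}$ and $h_t:=\min\{\eta_t,2\}$. Define the bias $r_t$ and the error $e_t$ by

$$
x_{t+1}=x_t-\eta_tg_t+r_t=x_t-h_tg_t+e_t.
$$

From (1), $r_t=b_t\odot(x_t-x_{t+1})$ and

$$
\|r_t\|\le3\omega_2(A_t),\qquad\|e_t\|\le C\big(u^2+\omega_2(A_t)\big),\qquad\|\Delta x_t\|\le\min\{3\|g_t\|,C\}.\tag{11}
$$

We call a solution of $y_{t+1}=y_t-h_t\nabla f(y_t)$ an *exact trajectory*. Since $h_t\le2$, each exact step is nonexpansive and does not increase $\|\nabla f\|$. It lowers $f$ by at least $\frac12h_t(2-h_t)\|\nabla f(y_t)\|^2$. In particular, for $t\ge k$,

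$$
\|x_t-y_t\|\le\|x_k-y_k\|+\sum_{j=k}^{t-1}\|e_j\|.\tag{12}
$$

Using also $\|b_{t+1}\|^2=\rho\|b_t\|^2+\beta\|g_{t+1}\|^2$, we obtain

$$
\sqrt{\rho\beta}\,A_t\le A_{t+1}\le4A_t,\qquad A_{t+1}\le A_t+\min\{\|e_t\|,C\}.\tag{13}
$$

**Part 1: Cancellation of the bias.** Consider $n$ consecutive steps, indexed from zero. Suppose that $A_t\le\delta$ and $\|x_t-x_0\|\le\delta$ for $0\le t\le n$, and that $\sum_{t<n}\|e_t\|\le\delta$. We show

$$
\Big\|\sum_{t<n}r_t\Big\|\le C\ell^2\delta^2.\tag{14}
$$

The termwise bound in (11) would give $Cn\delta^2$.

**Step 1.1:** We first control the steps with $h_t<2$. For $k<k'$, compare with the exact trajectory starting at $x_k$. Convexity and (12) give

$$
f_{k'}\le f_k-\tfrac12h_k(2-h_k)\|g_k\|^2+\|g_{k'}\|\sum_{t=k}^{k'-1}\|e_t\|.
$$

Fix $G\le\delta$ and sum this inequality over consecutive elements of $\mathcal T:=\{t<n:\|g_t\|\le G\}$. By convexity, $f$ falls by at most $2G\delta$ between the first and last elements. Treating the last element separately, we get

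$$
\sum_{t\in\mathcal T}(2-h_t)\|g_t\|^2\le CG\delta.
$$

Thus the times with $G/2<\|g_t\|\le G$ contribute at most $C\delta$ to $\sum_t(2-h_t)\|g_t\|$. The times with $\|g_t\|\le\delta/n$ contribute at most $2\delta$. Summing over $G=2^{-j}\delta$ with $0\le j<\log_2n$ yields

$$
\sum_{t<n}(2-h_t)\|g_t\|\le C\ell\delta.\tag{15}
$$

**Step 1.2:** Extend $(x_t,g_t)_{0\le t<n}$ to an $n$-periodic sequence $(\hat x_t,\hat g_t)_{t\in\mathbb Z}$. In the rest of Part 1, sums over $t$ run over $0\le t<n$. By (15), the vectors $\hat e_t:=\hat x_{t+1}-\hat x_t+2\hat g_t$ satisfy

$$
\|\hat e_t\|\le4\delta,\qquad\sum_t\|\hat e_t\|\le C\ell\delta.\tag{16}
$$

Apply (8) to $(\hat x_t,\hat x_{t-k})$ and sum over $t$. The function values cancel, leaving

$$
\sum_t\langle\hat g_t,\hat x_{t-k}-\hat x_t\rangle+\frac12\sum_t\|\hat g_{t-k}-\hat g_t\|^2\le0.
$$

Replacing every $\hat g_t$ by $(\hat x_t-\hat x_{t+1})/2$ changes the left side by $O(\ell\delta^2)$. In terms of $P(k):=\sum_t\|\hat x_{t+k}-\hat x_t\|^2$, the new left side is

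$$
\tfrac14\big[P(k+1)-P(1)-P(k)\big]+\tfrac18\big[2P(1)+2P(k)-P(k+1)-P(k-1)\big].
$$

This equals $\frac18[P(k+1)-P(k-1)]$. Since $P(0)=0$, we conclude that for even $k\ge0$,

$$
\sum_t\|\hat g_{t+k}-\hat g_t\|^2\le P(k)\le Ck\ell\delta^2.\tag{17}
$$

**Step 1.3:** Fix a coordinate $i$. Let $H$ be the Hilbert space of real sequences with norm $\|y\|_H^2=\beta\sum_{k\ge0}\rho^ky_k^2$. Define the histories

$$
G_t:=(\hat g_{t-k,i})_{k\ge0},\qquad X_t:=(\hat x_{t-k,i})_{k\ge0}.
$$

Passing from a periodic scalar sequence to its histories preserves the sum of squared norms over a period. It increases the sum of norms by at most a constant factor. Hence (16) and (17) carry over to histories.

The numbers $b_{t,i}^2$ and $\|G_t\|_H^2$ satisfy the same recursion for $0<t<n$, and both start in $[0,\delta^2]$. Therefore $|b_{t,i}-\|G_t\|_H|\le\rho^{t/2}\delta$. Together with (15), this gives

$$
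\sum_tr_{t,i}=2\sum_t\Phi(G_t)+O(\ell\delta^2),\qquad\Phi(y):=y_0\|y\|_H.
$$

The function $\Phi$ is odd. Its gradient is continuous, vanishes at zero and has a uniformly bounded derivative elsewhere, so it is $C$-Lipschitz. Thus

$$
\Phi(G_t)+\Phi(G_{t+1})=\langle\nabla\Phi(G_t),G_t+G_{t+1}\rangle_H+O(\|G_t+G_{t+1}\|_H^2).
$$

We sum over $t$ and substitute $2(\hat g_t+\hat g_{t+1})=\hat x_t-\hat x_{t+2}+\hat e_t+\hat e_{t+1}$. By (16) and (17),

$$
2\sum_t\Phi(G_t)=-I(2)+O(\ell\delta^2),\qquad I(k):=\frac1k\sum_t\langle\nabla\Phi(G_t),X_{t+k}-X_t\rangle_H.
$$

A shift of the summation index shows

$$
I(k)-I(2k)=\frac1{2k}\sum_t\langle\nabla\Phi(G_t)-\nabla\Phi(G_{t-k}),X_{t+k}-X_t\rangle_H.
$$

For even $k$, this is $O(\ell\delta^2)$ by (17) and the Cauchy–Schwarz inequality. Also $I(n)=0$. Summing over $k=2,4,8,\dots,n/2$ proves (14). This dyadic argument is a borderline form of the one used for Young integrals [12].

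**Part 2: A storage function.** The descent lemma allows $f$ to increase by $O(u^3)$ per step. We construct a storage function that increases by only $O(u^4)$.

**Step 2.1:** We show that $U_t:=f_t+c_0\omega_2(A_t)$, with a small constant $c_0>0$, satisfies

$$
\Delta U_t\le Cu^3-c\,\omega_3(A_t).\tag{18}
$$

Apply the descent lemma and separate the coordinates with $b_{t,i}\le u$. This gives

$$
\Delta f_t\le\sum_i\frac{\eta_tg_{t,i}^2}{(1+b_{t,i})^2}\Big(\frac u2-b_{t,i}\Big)\le Cu^3-\frac{\eta_0}2\sum_i\frac{g_{t,i}^2b_{t,i}}{(1+b_{t,i})^2}.
$$

If $\|g_t\|\ge A_t/8$, the largest coordinate of $g_t$ contributes at least $c\,\omega_3(A_t)$ to the last sum. By (11) and (13),

$$
\Delta\omega_2(A_t)\le C\min\{A_t,1\}\min\{u^2+A_t^2,1\}\le C\big(u^3+\omega_3(A_t)\big).
$$

Thus (18) holds for small $c_0$.

If $\|g_t\|<A_t/8$, then $\|g_{t+1}\|\le A_t/2$ and $A_{t+1}^2\le(1-3\beta/4)A_t^2$. Hence $\Delta\omega_2(A_t)\le-c\,\omega_2(A_t)\le-c\,\omega_3(A_t)$, and (18) holds again.

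**Step 2.2:** Following the use of Moreau envelopes as Lyapunov functions in [13], set

$$
F(x):=\min_y\big\{f(y)+\tfrac u2\|x-y\|^2\big\},\qquad F_t:=F(x_t),\qquad p_t:=\nabla F(x_t).
$$

The function $F$ is nonnegative and $u$-smooth. For $x=x_t$, the minimum is attained at $x_t-np_t$, where the gradient of $f$ equals $p_t$. Applying (8) in both directions to this point and $x_t$ gives

$$
\langle g_t,p_t\rangle\ge\|p_t\|^2+u\|g_t-p_t\|^2.\tag{19}
$$

In particular, $\|p_t\|\le A_t$. Convexity, (9) and $\kappa\ge n$ give

$$
0\le f_t-F_t\le nA_t\|p_t\|,\qquad F_t\le\kappa\|p_t\|^2.\tag{20}
$$

By smoothness of $F$, (19) and $h_t\le2$,

$$
\begin{aligned}
\Delta F_t&\le-h_t\langle p_t,g_t\rangle+uh_t\|g_t\|^2+\langle p_t-uh_tg_t,e_t\rangle+\tfrac u2\|e_t\|^2\\
&\le-\tfrac{\eta_0}2\|p_t\|^2+C(u^2A_t^2+\|e_t\|^2).
\end{aligned}
$$

For $A_t\ge1$, we use instead $\Delta F_t\le CA_t$, which follows from $\|\Delta x_t\|\le C$. With $\pi_t:=\min\{\|p_t\|,1\}$, both cases give

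$$
\Delta F_t\le-c\pi_t^2+C\big(u^4+\omega_4(A_t)\big).\tag{21}
$$

**Step 2.3:** We combine (18) and (21). For a small constant $c_1>0$, let

$$
T_t:=\max_{0\le\lambda\le1}\big\{(1-\lambda)F_t+\lambda U_t-c_1\lambda^3\big\},\qquad v_t:=U_t-F_t.
$$

The maximizer at time $t+1$ is $\lambda=\min\{1,\sqrt{v_{t+1}/(3c_1)}\}$. For this $\lambda$,

$$
\Delta T_t\le(1-\lambda)\Delta F_t+\lambda\Delta U_t.
$$

By (13) and (20), $v_{t+1}\ge c\,\omega_2(A_t)$. Hence either $\lambda=1$, or $A_t<1$ and $\lambda\ge\Lambda A_t$. Here $\Lambda$ can be made arbitrarily large by decreasing $c_1$.

Using (18), fix $M\ge1$ such that $A_t\ge Mu$ implies $\Delta U_t\le-c\,\omega_3(A_t)$. In that case also $\Delta F_t\le C\omega_4(A_t)$. For sufficiently large $\Lambda$, both alternatives for $\lambda$ give $\Delta T_t\le-c\,\omega_4(A_t)$.

If $A_t<Mu$, then $\pi_t=\|p_t\|$ because $n$ is large, and $\|p_{t+1}\|\le\pi_t+Cu^2$. By (13) and (20), $v_{t+1}\le C(u^2+\pi_t)$, so $\lambda\le C(u+\sqrt{\pi_t})$. In all cases, therefore,

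$$
\Delta T_t\le Cu^4+Cu^3\sqrt{\pi_t}-c\,\omega_4(A_t).
$$

Define $S_t:=(1-c_2)T_t+c_2F_t$ with a small constant $c_2>0$. We use (21) and absorb $u^3\sqrt{\pi_t}$ by Young's inequality with exponents $4/3$ and $4$. This gives

$$
F_t\le S_t\le U_t,\qquad\Delta S_t\le Cu^4-cq_t,\qquad q_t:=u^4+\omega_4(A_t)+\pi_t^2.\tag{22}
$$

Thus $S_t$ decreases by at least $u^4$ unless $q_t\le Cu^4$. In the latter case, $A_t\le Cu$, $\|p_t\|\le Cu^2$ and $v_t\le Cu^2$. Then $S_t\le F_t+Cv_t^{3/2}\le C\kappa u^4$, by (20) and $\kappa\ge n$. It follows that

$$
\limsup S_t\le C\kappa u^4.\tag{23}
$$

**Part 3: The limiting distance.** Fix a residue $m_0\in\{0,\dots,n-1\}$. For $j\ge1$ and $m=m_0+jn$, define

$$
\bar x_j:=x_m,\qquad\Sigma_j:=\tfrac12(S_{m-n}+S_m),\qquad\delta_j^2:=n\sum_{t=m-n}^{m+n-1}q_t.
$$

Then $\delta_j\ge u$, and (22) gives

$$
\Sigma_{j+1}-\Sigma_j\le Cu^3-cu\delta_j^2.\tag{24}
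$$

**Step 3.1:** We estimate the motion on the window $W:=\{m,\dots,m+n-1\}$. Write $\delta=\delta_j$. Since $\omega_2(A_t)\le\sqrt{q_t}+q_t$, the Cauchy–Schwarz inequality and (11) give

$$
\sum_{t=m-n}^{m+n-1}\big(\omega_2(A_t)+\|e_t\|+\|r_t\|\big)\le C(\delta+u\delta^2).\tag{25}
$$

We claim that

$$
\max_{m\le t\le m+n}\|x_t-x_m\|\le C\min\{\delta,n\},\qquad\Big\|\sum_{t\in W}r_t\Big\|\le C\ell^2\delta^2.\tag{26}
$$

For $\delta>n$, this follows directly from (11) and (25).

Let $\delta\le n$, so that the sum in (25) is at most $C\delta$. Some $k\in[m-n,m)$ has $q_k\le u^2\delta^2\le1$. Hence $\|p_k\|\le u\delta$ and $A_k\le\sqrt{u\delta}\le\delta$. By (13), $A_t\le C\delta$ for $k\le t\le m+n$.

The exact trajectory starting at $x_k-np_k$ has gradients of norm at most $u\delta$. It therefore moves by at most $4\delta$ up to time $m+n$. By (12), $\|x_t-x_k\|\le C\delta$ on this interval. Part 1 now applies with $C\delta$ in place of $\delta$, which proves (26). Moreover, $\|p_m\|\le Cu\delta$, so (20) gives

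$$
f_m\le F_m+C\delta_j^2\qquad\text{if }\delta_j\le n.\tag{27}
$$

For any $z\in\mathbb R^d$, set $D_j:=\|\bar x_j-z\|$. We sum the identity

$$
\Delta\|x_t-z\|^2=\|\Delta x_t\|^2-2\eta_t\langle g_t,x_t-z\rangle+2\langle r_t,x_t-z\rangle
$$

over $W$. In the last term, we split $x_t-z=(x_t-x_m)+(x_m-z)$. By (25) and (26),

$$
D_{j+1}^2-D_j^2\le\sum_{t\in W}\big(\|\Delta x_t\|^2-2\eta_t\langle g_t,x_t-z\rangle\big)+C(1+\ell^2D_j)\delta_j^2.\tag{28}
$$

**Step 3.2:** Take $z=0$. By (9), $\|\Delta x_t\|\le\eta_t\|g_t\|$ and $\mu\le u$, each summand in (28) is at most $2u\|\Delta x_t\|^2-\eta_0\mu\|x_t\|^2$. With $\alpha:=\eta_0\mu n/2\in(0,1)$ and (26), we get

$$
\|\bar x_{j+1}\|^2\le(1-\alpha)\|\bar x_j\|^2+C(1+\ell^2\|\bar x_j\|)\delta_j^2.
$$

Let $R:=\limsup\|x_t\|<\infty$. Let $K$ be a sufficiently large constant multiple of $n(1+\ell^2R)$, and set $V_j:=\|\bar x_j\|^2+K\Sigma_j$. By (24), for large $j$,

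$$
V_{j+1}\le(1-\alpha)V_j+\alpha K\Sigma_j+CKu^3.
$$

Together with (23), this gives $\limsup V_j\le CK\kappa u^4$. As $m_0$ was arbitrary,

$$
R^2\le C\kappa u^3(1+\ell^2R).
$$

This proves the first bound in (10).

**Part 4: The error floor.** For $t\in W$, (22) gives $f_t\ge\Sigma_{j+2}-Cu^3-c_0\omega_2(A_t)$. We insert this and $\langle g_t,x_t-z\rangle\ge f_t-f(z)$ into (28). Using (25), (26) and $\delta_j\ge u$, we obtain

$$
D_{j+1}^2-D_j^2\le-\tau_j\big(\Sigma_{j+2}-f(z)\big)+C(n+\ell^2D_j)\delta_j^2,\tag{29}
$$

where $\tau_j:=2\sum_{t\in W}\eta_t\in[2\eta_0n,6n]$.

**Step 4.1:** We show that $\Sigma_j$ is regularly small. Let $N_0:=\lceil\kappa u\rceil$. Over any $N_0$ consecutive large indices, (23) and (24) give $\sum_j\delta_j^2\le Cu^2N_0$. For $z=0$, Part 3 gives $D_j^2\le R_0^2:=C(\kappa u^3+\ell^4\kappa^2u^6)$. Summing (29) shows that any $N_0$ consecutive large indices contain one with

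$$
\Sigma_j\le C\big(R_0^2/\kappa+u^2+\ell^2u^3R_0\big)\le\lambda_0:=C(u^2+\ell^4\kappa u^6).
$$

**Step 4.2:** We bound the excursions above $\lambda_0$. As in last-iterate analyses [14], we compare with earlier iterates.

Fix a large $J$ and a level $\lambda$ with $\lambda_0\le\lambda<\Sigma_J$. Let $i<J$ be the last index with $\Sigma_i\le\lambda$, and put $N=N(\lambda):=J-i\le N_0$. Since $\Sigma_j>\lambda\ge\Sigma_i$ for $i<j\le J$, (24) gives

$$
\delta_i\le Cu,\qquad\sum_{j=i}^{J-1}\delta_j^2\le Cu^2N.
$$

By (27) and (22), $f(\bar x_i)\le\lambda+Cu^2$.

Suppose $N\ge2$. Take $z=\bar x_i$ and $D:=\max_{i\le k<J}D_k$. Summing (29) gives, for $i\le k<J$,

$$
D_k^2+\sum_{j=i}^{k-1}\tau_j(\Sigma_{j+2}-\lambda)\le CuN+C\ell^2u^2ND.
$$

All terms on the left are nonnegative. Maximizing over $k$ first shows $D^2\le C(uN+\ell^4u^4N^2)$. Taking $k=J-1$ then shows, for a constant $C_*$,

$$
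\sum_{j=i+2}^{J}(\Sigma_j-\lambda)\le C_*N(u^2+\ell^4u^5N).
$$

Set $\lambda':=\lambda+3C_*(u^2+\ell^4u^5N)$. At most $N/3$ of the $N-1$ values $\Sigma_j$ in this sum exceed $\lambda'$. Hence either $\Sigma_J\le\lambda'$ or $N(\lambda')\le N/3$. For $N=1$, (24) gives $\Sigma_J\le\lambda'$ directly, after enlarging $C_*$.

Iterating from $\lambda_0$, we obtain

$$
\Sigma_J\le\lambda_0+C\big(u^2\log(3N_0)+\ell^4u^5N_0\big).
$$

Here $\log(3N_0)\le C\ell+6\kappa u^4$. Since $S_{m_0+Jn}\le2\Sigma_J$ and $m_0$ was arbitrary,

$$
\limsup S_t\le C(\ell u^2+\ell^4\kappa u^6).\tag{30}
$$

**Step 4.3:** It remains to pass from $S_t$ to $f_t$. Let $\bar U:=\limsup U_t<\infty$. There are arbitrarily large $t$ with $U_t\ge\bar U-u^2$ and $U_{t-2n}\le\bar U+u^2$. For such $t$, (18) gives

$$
\sum_{j=t-2n}^{t-1}\omega_3(A_j)\le Cu^2.
$$

As $n$ is large, all these $A_j$ are below one. Hölder's inequality and (11) give $\sum_j\|e_j\|\le Cu$. Some $k\in[t-2n,t-n)$ has $A_k\le Cu$, and then $A_t\le Cu$ by (13).

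Let $y$ be the exact trajectory with $y_k=x_k$, and set $z:=x_k-np_k$. Both $f(y_j)$ and $\|\nabla f(y_j)\|$ are nonincreasing. Thus, for $k\le j<t$,

$$
\Delta\|y_j-z\|^2\le-2h_j\big(f(y_t)-f(z)-A_k^2\big).
$$

Summing gives

$$
f(y_t)\le f(z)+\frac{\|x_k-z\|^2}{2\eta_0n}+A_k^2\le C(F_k+u^2).
$$

By convexity and (12), $f_t\le f(y_t)+A_t\|x_t-y_t\|\le f(y_t)+Cu^2$. Therefore $\bar U\le C(\limsup S_t+u^2)$. Together with (30), this proves the second bound in (10). ∎

*Remark 1.* The four-cycle can be reached from the usual initialization with zero memory. In the notation of the proof of Theorem 1, put $k:=\beta^{-1/2}$ and prepend one step with

$$
s_{-1}=0,\qquad g_{-1}=ka(-\sigma_{-1},\sigma_0,-\sigma_1,\sigma_2).
$$

This step produces the periodic memory $s_0$. Choose $x_{-1}$ so that it lands at $x_0$, and set $\varphi_{-1}:=2(k^2-1)(h-1)a^2$. At $\gamma=\nu=0$, the new inequalities in (2) hold with slack at least $2(k-1)^2a^2$. They therefore persist for small $\gamma$ and $\nu$. By (4)–(6), $\langle g_{-1},v\rangle\ge ca\gamma^2$. For large $\kappa\theta$, Lemma 1 then places the cycle at distance at least $c\kappa u\theta^2-Cu$ from the minimizer.

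*Remark 2.* The exponents can be read as follows. Near the threshold, the oscillation has amplitude of order $u$, so a single step has bias of order $u^2$. Part 1 of the proof of Theorem 2 reduces the average bias to $u^3$, up to logarithms, and the four-cycle attains this order. A restoring force of slope $1/\kappa$ balances such a bias at distance $\kappa u^3$, where the objective error is $\kappa u^6$. The one-step inequality (18) and strong convexity alone give only $\mathcal E=O(\kappa u^2)$.

## IV. Discussion and Outlook

For fixed $d\ge4$, $\beta$ and $L\eta_0/\varepsilon$, we have determined how far the asymptotic gain in the ISS theorem of [2] can be improved, up to logarithms of the relative step size excess. Any excess over the threshold makes the worst-case error floor grow linearly in $\kappa$ for large $\kappa$. However, the coefficient of this growth vanishes like the sixth power of the excess, again up to logarithms.

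We do not know whether the logarithms in Theorem 2 are necessary. We have not determined the optimal dependence on $d$, $\beta$ and $\eta_0$, or the gain for $d\le3$. We also do not claim that the constructed cycles are attracting. A natural next question is whether the cancellation (14) survives the addition of momentum, which would be a first step towards the corresponding gain for Adam.

## References

[1] T. Tieleman and G. Hinton, "Lecture 6.5 – RMSProp," *COURSERA: Neural Networks for Machine Learning*, 2012.

[2] N. Dimitrieski, M. C. Honecker, C. Scherer, and C. Ebenbauer, "Global stability and step size robustness of RMSProp," arXiv:2603.15823, 2026.

[3] K. Loh, J. D. Mireles James, M. Tao, and Z. Xu, "The dynamics of RMSProp beyond the stability threshold," arXiv:2610.30078, 2026.

[4] S. Bock and M. Weiß, "Non-convergence and limit cycles in the Adam optimizer," *ICANN*, 2019.

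[5] C. Ma, L. Wu, and W. E, "A qualitative study of the dynamic behavior for adaptive gradient algorithms," arXiv:2009.06125, 2020.

[6] Y. Fong and H. Yang, "Adam at the edge of stability: Adaptive feedback, provable oscillation, and gradient reversal," arXiv:2608.20638, 2026.

[7] S. J. Reddi, S. Kale, and S. Kumar, "On the convergence of Adam and beyond," *ICLR*, 2018.

[8] Ph. L. Toint, "Divergence of the ADAM algorithm with fixed-stepsize: a (very) simple example," arXiv:2308.00720, 2023.

[9] A. B. Taylor, J. M. Hendrickx, and F. Glineur, "Smooth strongly convex interpolation and exact worst-case performance of first-order methods," *Mathematical Programming*, vol. 161, 2017.

[10] B. Goujaud, A. Taylor, and A. Dieuleveut, "Provable non-accelerations of the heavy-ball method," arXiv:2307.11291, 2023.

[11] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

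[12] L. C. Young, "An inequality of the Hölder type, connected with Stieltjes integration," *Acta Mathematica*, vol. 67, 1936.

[13] D. Davis and D. Drusvyatskiy, "Stochastic model-based minimization of weakly convex functions," *SIAM Journal on Optimization*, vol. 29, 2019.

[14] O. Shamir and T. Zhang, "Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes," *ICML*, 2013.
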